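# A Critical Dimension for Replacing Repulsion by Attraction in Logistic Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dot product embeddings of networks are often fit by minimizing a logistic loss. They lack the repel coordinates that the attract-repel (AR) model uses to describe heterophily. We determine how many ordinary coordinates make up for the missing ones in the training loss. We consider edge-independent latent position networks with continuous positive kernels, including stochastic block models, whose expected degrees have order $d\to\infty$ at any rate. Embeddings have a free intercept and no norm constraint. The answer has order $d/\log d$. Below this scale, the training loss cannot beat the population optimum of the misspecified model. Between the scales $d/\log d$ and $d$, every near-minimizer recovers the true log odds of almost all pairs, even with no repel coordinates. Its test loss nevertheless stays at or above the misspecified optimum. The proof rests on a uniform deviation inequality for incoherent matrices with bounded row $\ell_1$ norms.

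## 1 Introduction

A standard way to summarize a network is to give each node a vector and score each pair by a dot product. Such scores form a positive semi-definite matrix, which suits networks where similar nodes connect. Peysakhovich and Bottou (2021) point out the difficulty this causes when opposites connect. Reproducing the off-diagonal entries of a balanced complete bipartite graph on $n$ nodes takes $n-1$ dimensions. Their AR decomposition $AA'-RR'$ needs two.

That separation concerns exact reconstruction with a linear link. In applications the edges are noisy, the fit is approximate, and scores pass through a sigmoid. The sigmoid matters because it charges almost nothing for a huge score of the correct sign. A dot product model might use such scores to escape positive semi-definiteness. So how many attract dimensions is a missing repel dimension worth under the logistic loss?

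We answer this question up to constant factors for edge-independent networks with continuous positive kernels and degrees of order $d\to\infty$. We allow an intercept and vectors of any length. Suppose that the model has fewer repel dimensions than the network requires, and let $D\to\infty$ be its number of attract dimensions.

When $D\ll d/\log d$, there is no escape. The best training loss converges to the population optimum of the misspecified model. In a symmetric heterophilous block model, the fitted dot product scores are asymptotically constant on almost all pairs.

When $d/\log d\ll D\ll d$, the escape succeeds. The best training loss converges to the Bayes loss, and *every* near-minimizer gives almost every pair its correct score. In this sense a misspecified model becomes consistent when it is given enough dimensions.

The escape has a price. For every $D\ll n$, the test loss is asymptotically no better than the misspecified optimum. In the second regime the whole excess is carried by a vanishing fraction of pairs, on which the model is confidently wrong.

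## 2 Related Work

Indefinite latent space models go back at least to Hoff (2007). A later version of the AR paper (Peysakhovich, Klimovskaia Susmelj and Bottou) compares logistic embeddings with and without repel coordinates experimentally. Seshadhri et al. (2020) prove that low dimensional dot product models cannot produce sparse triangle-rich graphs, and Chanpuriya et al. (2020) show that two vectors per node remove this obstacle.

The closest work is Davison and Austern (2023). They show that learned dot products converge to a positive semi-definite population optimum, that this can erase heterophily, and that an indefinite product repairs the problem. Their vectors are confined to a compact set and their dimension grows sufficiently slowly. They also treat sampling schemes, such as random walks, that we do not. For our objectives we remove the constraint on the vectors, find the exact order of dimension up to which such a conclusion holds, and show that it reverses afterwards.

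Uniform convergence for low rank matrices is known for bounded losses (Srebro et al., 2004) and for the logistic loss with bounded entries (Davenport et al., 2014). Neither setting detects our transition, which is caused by unbounded scores on few pairs.

The scale $d/\log d$ is that of the chromatic number of a random graph. For dense random graphs it is also the scale of the minrank (Golovnev et al., 2017; Alon et al., 2020) and of the inertia bound (Kwan and Wigderson, 2024; Chen and Zhang, 2026). The simpler of our two constructions adapts the clique cover construction from that literature. The lower bounds there concern prescribed zeros. Here no entry is prescribed, any sign may be violated at a price, and entries of all sizes must be controlled together.

## 3 Logistic AR Embeddings of Symmetric Networks

Let $\Omega$ be a compact metric space with a probability measure $\pi$ of full support. Nodes $1,\dots,n$ have positions $\omega_i\in\Omega$ whose empirical distribution converges weakly to $\pi$. A finite $\Omega$ gives a stochastic block model.

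Fix symmetric continuous functions $u,v:\Omega^2\to(0,1)$, and write $u_{ij}=u(\omega_i,\omega_j)$ and likewise for other kernels. Let $\rho=\rho_n\in(0,1]$ and assume that $d=\rho n\to\infty$.

Each pair $i<j$ has a positive weight $E^+_{ij}$ and a negative weight $E^-_{ij}$, independently of other pairs. The weight $E^+_{ij}$ is Bernoulli with mean $\rho u_{ij}$ and records an edge. We allow two designs for the negative weights.

- **Sampled negatives.** $E^-_{ij}$ is Bernoulli with mean $\rho v_{ij}$ and may depend on $E^+_{ij}$. This covers a fixed set of negative samples. It also covers the full likelihood of a dense graph, where $\rho=1$ and $E^-=1-E^+$.
- **Averaged negatives.** $E^-_{ij}=\rho v_{ij}$. This is the objective when negatives are redrawn from a fixed distribution at each step of training.

**Definition 1.** A $(D,q)$ embedding consists of $b\in\mathbb R$, $A\in\mathbb R^{n\times D}$ and $R\in\mathbb R^{n\times q}$. Its score matrix is $X=bJ+AA'-RR'$, where $J$ is the all-ones matrix. With $f(x)=\log(1+e^x)$, its training loss is

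$$\hat L(X)=\frac{2}{\rho n^2}\sum_{i<j}\Big(E^+_{ij}f(-X_{ij})+E^-_{ij}f(X_{ij})\Big).$$

We write $\mathrm{OPT}(D,q)$ for the infimum of $\hat L$ over all $(D,q)$ embeddings.

The dot product model is the case $q=0$. As in the AR decomposition, the diagonal is not fitted. The test loss is the expected loss on fresh weights,

$$L(X)=\frac1{n^2}\sum_{i\ne j}\ell_{ij}(X_{ij}),\qquad \ell_{\omega,\omega'}(x)=u(\omega,\omega')f(-x)+v(\omega,\omega')f(x).$$

The best score for a pair is the log odds $\Lambda=\log(u/v)$. For a kernel $K$ put $\mathcal L(K)=\iint\ell(K)\,d\pi\,d\pi$, and let $L_*=\mathcal L(\Lambda)$ be the Bayes loss.

**Definition 2.** Let $\mathcal K_q$ be the set of kernels $b+a(\omega)\cdot a(\omega')-r(\omega)\cdot r(\omega')$, where $a$ and $r$ are bounded and measurable, $a$ has any finite dimension, and $r$ has dimension $q$. The population optimum is $L_q=\inf_{\mathcal K_q}\mathcal L$. The *repel rank* $q^*\le\infty$ is the supremum of the dimensions of spaces of bounded mean-zero functions on which the quadratic form of $\Lambda$ is negative definite.

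**Proposition 1.** $L_q>L_*$ if and only if $q<q^*$.

Limits of random quantities are in probability, and $x\ll y$ means $x/y\to0$. The following is our main result.

**Proposition 2.** Fix $q\ge0$ and let $D=D_n\to\infty$.

1. If $D\ll d/\log d$, then $\mathrm{OPT}(D,q)\to L_q$.
2. If $D\gg d/\log d$, then $\mathrm{OPT}(D,q)\le L_*+o(1)$. If also $D\ll d$, then $\mathrm{OPT}(D,q)\to L_*$.
3. If $D\ge3d$, negatives are sampled, and no pair is both a positive and a negative example, then $\mathrm{OPT}(D,q)\to0$.

Suppose that $q<q^*$, and fix a target strictly between $L_*$ and $L_q$. By parts 1 and 2, the least attract dimension that reaches this training loss has order $d/\log d$ in probability. With enough repel coordinates, a total dimension independent of $n$ suffices. Part 3 is ordinary memorization, in the spirit of Reiterman et al. (1989), and only marks where the second regime ends.

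The transition also changes what is learned. Since the infimum need not be attained, we call a sequence of $(D,q)$ embeddings a *near-minimizer* if $\hat L(X)\le\mathrm{OPT}(D,q)+o(1)$. We write $X\approx K$ if $n^{-2}\sum_{i\ne j}\min(|X_{ij}-K_{ij}|,1)\to0$.

**Proposition 3.** Fix $q$, let $D\to\infty$, and let $X$ be any near-minimizer.

1. If $D\ll d/\log d$, $q=0$ and $\Omega$ is finite, then $X\approx\Lambda_0$, where $\Lambda_0$ is the unique minimizer of $\mathcal L$ on the closure of $\mathcal K_0$.
2. If $D\ll d$, and either $D\gg d/\log d$ or $q\ge q^*$, then $X\approx\Lambda$.

The lower bound on the test loss survives the transition.

**Proposition 4.** Fix $q$. If $D\ll n$, then $L(X)\ge L_q-o(1)$ uniformly over all $(D,q)$ embeddings.

One can also freeze the intercept at zero. Delete $b$ and the words "mean-zero" from the definitions. The same proofs then apply, except that the statements for $D\gg d/\log d$ are proved only for sampled negatives.

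## 4 Motivating Examples

Consider a noisy version of the bipartite example of Peysakhovich and Bottou. There are two equal blocks, with edge probability $0.1$ inside a block and $0.9$ across. We fit the full likelihood, so $d=n$. One repel coordinate $r_i=\pm\sqrt{\log 9}$ gives the true log odds, and $L_*\approx0.325$.

By uniqueness, $\Lambda_0$ has a single value $x$ inside blocks and a single value $y$ across. The dot product constraint is $x\ge y$. The unconstrained optimum violates it, so convexity forces $x=y$, and the best constant is $0$. For the dot product model with $D\to\infty$, our results give the following limits.

| Dimension | Best training loss | Fitted probability on almost all pairs | Test loss |
|---|---|---|---|
| $D\ll n/\log n$ | $\log 2\approx 0.693$ | $1/2$ | at least $\log2$ |
| $n/\log n\ll D\ll n$ | $L_*\approx0.325$ | the true $0.1$ or $0.9$ | at least $\log2$ |

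The second row has a simple explanation. Adding a large diagonal makes any symmetric matrix positive semi-definite, but gives it full rank. We can instead split the nodes into cliques and add a large constant to all scores inside each clique. Those pairs are edges, so the training loss does not rise. Cliques of order $\log n$ are available, and each costs one dimension. On a fresh graph these sets are no longer cliques, and the large scores are punished.

Next consider a sparse network with $m$ equally common roles, where $u$ takes one value within roles and a larger value across them. Use averaged negatives with $v$ constant. Here $q^*=m-1$, so an embedding that is short by even one repel coordinate needs order $d/\log d$ attract coordinates to approach $L_*$.

The clique construction now fails, because every pair has negative weight. The Appendix instead places large *negative* scores on non-edges, arranged along an expander graph.

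## 5 A Uniform Deviation Inequality

The hard part is to rule out all such constructions below $d/\log d$. The logistic loss grows linearly, so it can control at most the entrywise $\ell_1$ norm of the scores. We need uniform convergence under control of this kind.

Call a symmetric matrix $Y$ *$\alpha$-incoherent* if the orthogonal projection $\Pi$ onto its column space has all diagonal entries at most $\alpha$. For $\kappa\ge3$, let $\mathcal Y_\kappa$ be the set of $(\kappa/n)$-incoherent $n\times n$ matrices whose rows have $\ell_1$ norm at most $n$. Since $Y=\Pi Y$ and $|\Pi_{ij}|\le\kappa/n$,

$$|Y_{ij}|\le\kappa\qquad\text{for }Y\in\mathcal Y_\kappa.\tag{1}$$

**Proposition 5.** There are absolute constants $c,C>0$ with the following property. Let $E_{ij}\in[0,1]$, $i<j$, be independent with means at most $\rho$, and put $d=\rho n$. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. If $\kappa\log\kappa\le cd$, then

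$$\mathbb E\sup_{Y\in\mathcal Y_\kappa}\Big|\sum_{i<j}(E_{ij}-\mathbb EE_{ij})\,\psi(Y_{ij})\Big|\le C\rho n^2\sqrt{\frac{\kappa\log\kappa}{d}}.$$

Entries may be $\kappa$ times larger than average, so a bound based on their range would lose a power of $\kappa$. We avoid this loss by describing $Y$ at successively finer precisions. The cost of each refinement is proportional to the effective number of entries that are large at that precision. These costs, weighted by the precision, sum to a multiple of the $\ell_1$ norm.

An arbitrary score matrix need not be incoherent. We show that if its loss is bounded, then shrinking the rows and columns of $o(n)$ nodes puts it in a small multiple of $\mathcal Y_\kappa$. We can then replace the training weights by their means, restore the missing diagonal, and average the vectors over nearby latent positions. Averaging creates no new repel dimensions.

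## 6 Conclusion

In the latent position networks studied here, attraction can replace repulsion in the logistic training loss, and it takes order $d/\log d$ dimensions to do so. Between that scale and $d$, a fitted dot product model predicts almost all pairs correctly. Matching the Bayes test loss in sublinear dimension still requires all $q^*$ repel coordinates. Comparisons of dot product and AR models can therefore reach different conclusions depending on which quantity they report.

We have not determined the loss when $D$ is a constant multiple of $d/\log d$. Our results concern global near-minimizers, and we do not show that gradient descent finds them. Heavy-tailed degrees and the unweighted likelihood of a sparse graph are also outside our assumptions.

## References

N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset. 2020. The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics* 235.

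N. Alon and B. Klartag. 2017. Optimal compression of approximate inner products and dimension reduction. *FOCS*.

F. Barthe. 1998. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.

S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis. 2020. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*.

M. Charikar. 2002. Similarity estimation techniques from rounding algorithms. *STOC*.

Z. Chen and X.-D. Zhang. 2026. The order of the inertia bound for random graphs. arXiv:2611.27000.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. 2015. Uniform sampling for matrix approximation. *ITCS*.

M. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 2014. 1-bit matrix completion. *Information and Inference* 3.

A. Davison and M. Austern. 2023. Asymptotics of network embeddings learned via subsampling. *Journal of Machine Learning Research* 24.

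J. Forster. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

J. Friedman. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195.

A. Golovnev, O. Regev, and O. Weinstein. 2017. The minrank of random graphs. *APPROX/RANDOM*.

G. Grimmett and C. McDiarmid. 1975. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society* 77.

P. Hoff. 2007. Modeling homophily and stochastic equivalence in symmetric relational data. *NeurIPS*.

M. Kwan and Y. Wigderson. 2024. The inertia bound is far from tight. arXiv:2312.04925.

M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

A. Peysakhovich and L. Bottou. 2021. An attract-repel decomposition of undirected networks. arXiv:2106.09671.

A. Peysakhovich, A. Klimovskaia Susmelj, and L. Bottou. Pseudo-Euclidean attract-repel embeddings for undirected graphs. Later version of arXiv:2106.09671.

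J. Reiterman, V. Rödl, and E. Šiňajová. 1989. Embeddings of graphs in Euclidean spaces. *Discrete & Computational Geometry* 4.

M. Rudelson. 1999. Random vectors in the isotropic position. *Journal of Functional Analysis* 164.

C. Seshadhri, A. Sharma, A. Stolman, and A. Goel. 2020. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS* 117.

N. Srebro, N. Alon, and T. Jaakkola. 2004. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*.

A. van der Vaart and J. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

H. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133.

## 7 Appendix

Throughout, $\|\cdot\|_1$ is the entrywise norm, $\|\cdot\|$ is the operator norm, and $\varepsilon_e$ are independent uniform signs. Constants $c,C$ may change from line to line. We use four published results.

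- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent bounded $E_e$ and any bounded set of vectors $y$,
$$\mathbb E\sup_y\Big|\sum_e(E_e-\mathbb EE_e)y_e\Big|\le2\,\mathbb E\sup_y\Big|\sum_e\varepsilon_eE_ey_e\Big|.$$
Replacing $y_e$ by $\psi(y_e)$, where $\psi$ is 1-Lipschitz and $\psi(0)=0$, at most doubles the right side.
- **Sign patterns** (Warren, 1968). For $m\ge N$, any $m$ real quadratic polynomials in $N$ variables have at most $(Cm/N)^N$ sign patterns.
- **The entropy bound for VC classes** (van der Vaart and Wellner, 1996). A family of sets with VC dimension at most $V\ge1$ satisfies $\mathbb E\sup_S|\sum_{e\in S}\varepsilon_ec_e|\le C(V\sum_ec_e^2)^{1/2}$.
- **Expanders** (Friedman, 2008). For fixed $s\ge3$ and all large even $N$, some $s$-regular graph on $N$ vertices has all eigenvalues but the top one in $[-3\sqrt s,3\sqrt s]$.

### 7.1 Deviation Bounds

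The first lemma uses the random sign sketch of Charikar (2002). See Alon and Klartag (2017) for compression of inner products of vectors with a common norm bound. We need sketches of different lengths for different nodes, and the symmetry of the matrix makes this possible.

**Lemma 1.** Let $\mu$ be a measure of mass at most 1 on $[n]^2$, let $p\ge2$ be an integer, and let $F,t>0$. Fix an $\alpha$-incoherent $Y_0$. The $\alpha$-incoherent matrices $Y$ with $\|Y-Y_0\|_F\le F$ can be partitioned into at most $\exp\big(Cp(n+\alpha F^2/t^2)\big)$ sets of $L^p(\mu)$ diameter at most $t$.

*Proof.* Let $P$ and $\Pi$ project onto the column spaces of $Y_0$ and $Y$. Put $Q=I-P$ and $\Delta=Y-Y_0$. Since $QY_0=Y_0Q=0$ and $Y=\Pi Y$,

$$\Delta=P\Delta+Q\Delta P+Q\Delta Q,\qquad Q\Delta Q=QYQ=Q\Pi\Delta Q.$$

Define $x_i=\Delta e_i$, $z_i=\Delta Qe_i$, $\xi_i=Pe_i$ and $\zeta_i=\Pi Qe_i$. Then

$$\Delta_{ij}=\xi_i\cdot x_j+\xi_j\cdot z_i+\zeta_i\cdot z_j,\qquad \zeta_i\cdot z_j=\zeta_j\cdot z_i,\tag{2}$$

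where the second identity is the symmetry of $Q\Delta Q$.

We have $|\xi_i|\le\sqrt\alpha$ and $|\zeta_i|\le|\Pi e_i|+|Pe_i|\le2\sqrt\alpha$. Put $m_i=1+\lfloor\alpha(|x_i|^2+|z_i|^2)/t^2\rfloor$. Then

$$|x_i|,|z_i|\le t\sqrt{m_i/\alpha},\qquad\sum_im_i\le m:=n+2\alpha F^2/t^2.$$

Divide $x_i,z_i$ by $t\sqrt{m_i/\alpha}$ and pad them to unit length in coordinate $n+1$. Divide $\xi_i,\zeta_i$ by $2\sqrt\alpha$ and pad them to unit length in coordinate $n+2$. Padding does not affect inner products between the two groups.

Draw independent standard Gaussian vectors $g_1,g_2,\ldots$ in $\mathbb R^{n+2}$. The *bits* of a unit vector are the signs of its inner products with them. Let $N_i=C_1pm_i$ for a large absolute integer $C_1$. The *code* of $Y$ consists of the numbers $m_i$ and the first $N_i$ bits of each padded $x_i$, $z_i$ and $\zeta_i$. There are at most $2^{m+3C_1pm}$ codes. The bits of $\xi_i$ do not depend on $Y$, so a decoder knows all of them.

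Two unit vectors at angle $\vartheta$ disagree in each bit with probability $\vartheta/\pi$. By Hoeffding's inequality, $N$ bits therefore estimate their inner product with an error whose $p$-th moment is at most $(C\sqrt{p/N})^p$.

Estimate $\xi_i\cdot x_j$ from $N_j$ bits and $\xi_j\cdot z_i$ from $N_i$ bits. For the last term of (2), use $\zeta_i\cdot z_j$ with $N_j$ bits if $m_j\le m_i$, and use $\zeta_j\cdot z_i$ with $N_i$ bits otherwise. All these bits are available. An estimate that uses $N_l$ bits is rescaled by $2t\sqrt{m_l}$, so its error has $p$-th moment at most $(Ct/\sqrt{C_1})^p$.

For large $C_1$ the decoded matrix thus satisfies $\mathbb E\|\hat\Delta-\Delta\|_{L^p(\mu)}^p\le(t/8)^p$. It is within $t/4$ of $\Delta$ with probability at least $1/2$.

Take any finite set of matrices $Y$ as in the statement, at mutual distances greater than $t/2$. For some choice of the Gaussians, at least half of them are decoded within $t/4$, and these have distinct codes. So the set has at most $2^{1+m+3C_1pm}$ elements. The balls of radius $t/2$ around a maximal such set give the partition. ∎

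**Proof of Proposition 5.** Condition on the weights. Define

$$S(Y)=\sum_{i<j}\varepsilon_{ij}E_{ij}Y_{ij},\qquad M=\rho n^2+\sum_{i<j}E_{ij},\qquad\mu(i,j)=\frac1{2n^2}+\frac{E_{ij}\mathbf 1_{i<j}}{2M}.$$

The measure $\mu$ has mass at most 1, and every matrix $\Delta$ satisfies

$$\|\Delta\|_F^2\le2n^2\int\Delta^2d\mu,\qquad\sum_{i<j}E_{ij}^2\Delta_{ij}^2\le2M\int\Delta^2d\mu.\tag{3}$$

Here and below, functions of a matrix under an integral are taken entrywise. Put $p=\lceil\log\kappa\rceil+2$ and $h_k=2\kappa\,2^{-k}$ for $k\ge0$. Let $\phi_k(Y)$ be the least positive multiple of $1/\kappa$ that is at least $\int\min(Y^2/h_k^2,1)\,d\mu$. It takes at most $\kappa+1$ values. Since $\sum_k\min(y^2/h_k,h_k)\le4|y|$ for every real $y$,

$$\sum_kh_k\phi_k(Y)\le4\int|Y|\,d\mu+4.\tag{4}$$

*Step 1: from $L^p$ to $L^2$.* Suppose that $\|Y-\tilde Y\|_{L^p(\mu)}\le h_k$ and $\phi_k(Y)=\phi_k(\tilde Y)=\phi$. We claim that

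$$\int(Y-\tilde Y)^2d\mu\le Ch_k^2\phi.\tag{5}$$

Where $|Y-\tilde Y|\le eh_k$, the integrand is at most $e^2\big(\min(Y^2,h_k^2)+\min(\tilde Y^2,h_k^2)\big)$. The other entries contribute at most $h_k^p/(eh_k)^{p-2}\le h_k^2/\kappa\le h_k^2\phi$. This proves (5).

*Step 2: nested partitions.* We build nested partitions of $\mathcal Y_\kappa$ in which each cell at level $k$ has $L^p(\mu)$ diameter at most $h_k$ and a constant value of $\phi_k$. At level 0 we split by the value of $\phi_0$, which suffices by (1).

By (3) and (5), a cell at level $k$ lies within Frobenius distance $Cnh_k\sqrt{\phi_k}$ of any of its members. Apply Lemma 1 with $\alpha=\kappa/n$ and $t=h_{k+1}$, and then split by the value of $\phi_{k+1}$. Since $\kappa\phi_k\ge1$, the cell has at most $\exp(H\phi_k)$ children, where $H=C_2p\kappa n$ and $C_2$ is a large absolute constant.

For a cell $\mathcal C$ at level $k+1$, put $\Phi(\mathcal C)=\phi_0+\dots+\phi_k$. Induction on $k$ shows that $e^{-H\Phi(\mathcal C)}$ sums to at most $\kappa+1$ over that level. Also $H\Phi(\mathcal C)\ge C_2p(k+1)$. Summing over all positive levels gives

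$$\sum_{\mathcal C}e^{-2H\Phi(\mathcal C)}\le1.\tag{6}$$

*Step 3: chaining.* Choose a representative in each cell of positive level, and use the zero matrix at level 0. Let $\Delta_{\mathcal C}$ be the representative of $\mathcal C$ minus that of its parent. If $\mathcal C$ has level $k+1$, then $\int\Delta_{\mathcal C}^2d\mu\le Ch_k^2\phi_k$. This follows from (5) for $k\ge1$ and from (1) for $k=0$.

Let $\tau\ge1$. By Hoeffding's inequality and (3), the bound

$$|S(\Delta_{\mathcal C})|\le C\sqrt{Mh_k^2\phi_k\cdot\tau H\Phi(\mathcal C)}\le C\sqrt{\tau MH}\;h_k\Phi(\mathcal C)$$

fails with probability at most $2e^{-2\tau H\Phi(\mathcal C)}$. By (6), it holds for all cells with probability at least $1-2e^{1-\tau}$.

The representatives of the cells containing $Y$ converge to $Y$. Moreover,

$$\sum_kh_k(\phi_0+\dots+\phi_k)=2\sum_kh_k\phi_k.$$

Sum along the chain, apply (4), and integrate over $\tau$. With $Z=\sup_Y\sum_{i<j}E_{ij}|Y_{ij}|$, we get

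$$\mathbb E_\varepsilon\sup_Y|S(Y)|\le C\sqrt{MH}\,(1+Z/M).$$

*Step 4: removing $Z$.* We finish with a self-bounding argument, as in Rudelson (1999). Put $\mathcal R=\mathbb E\sup_Y|S(Y)|$, which is finite, and $\theta=\sqrt{\kappa\log\kappa/d}$. Since $M\ge\rho n^2$ and $\mathbb EM\le2\rho n^2$,

$$\mathcal R\le C\theta(\rho n^2+\mathbb EZ).$$

Symmetrization and contraction for the absolute value give $\mathbb EZ\le\rho n^2+4\mathcal R$. If $\theta$ is below a small absolute constant, it follows that $\mathcal R\le C\theta\rho n^2$. The quantity in the proposition is at most $4\mathcal R$. ∎

Bounded parts of the loss are handled by a standard argument, as in Srebro et al. (2004).

**Lemma 2.** Let the weights be as in Proposition 5, and let $\psi:\mathbb R\to\mathbb R$ be continuous with finite total variation. For $k\ge1$,

$$\mathbb E\sup_{\operatorname{rank}X\le k}\Big|\sum_{i<j}(E_{ij}-\mathbb EE_{ij})\psi(X_{ij})\Big|\le C_\psi\,\rho n^2\sqrt{k/d}.$$

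*Proof.* The sets $\{ij:X_{ij}>s\}$ are defined by quadratic inequalities in $2nk+1$ parameters. By Warren's bound their VC dimension is $O(nk)$. Symmetrization and the entropy bound show that the expected largest deviation over these sets is $O(\sqrt{nk\cdot\rho n^2})$. Now write $\psi(x)=\psi(-\infty)+\int\mathbf 1_{x>s}\,d\psi(s)$. ∎

### 7.2 Reweighting and Labeling Nodes

Rescaling rows to control leverage goes back to Barthe (1998) and Forster (2002). Cohen et al. (2015) show that few rows need to be rescaled. We add a term that controls the row sums at the same time.

**Lemma 3.** Let $k\le n$, and let $U\in\mathbb R^{n\times k}$ have all its $k\times k$ minors nonzero. Let $X$ be symmetric with columns in the column space of $U$. For $\kappa>\max(k,3)$ and $T>0$, there is $W=\operatorname{diag}(w)$ with $w\in(0,1]^n$ such that $WXW/T\in\mathcal Y_\kappa$ and

$$\#\{i:w_i<1\}\le\frac{nk}\kappa+\frac{\|WXW\|_1}{Tn}.$$

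*Proof.* Write $w_i=e^{-s_i}$ and minimize

$$\sum_is_i+\frac n{2\kappa}\log\det(U'W^2U)+\frac{\|WXW\|_1}{2Tn}$$

over $s\ge0$. In the Cauchy–Binet expansion of the determinant, keep the term given by the $k$ smallest $s_i$. This shows that the objective is at least $(1-k/\kappa)\sum_is_i$ minus a constant, so a minimizer exists.

Let $\Pi$ project onto the column space of $WU$. The derivative of the objective in $s_i$ is

$$1-\frac n\kappa\Pi_{ii}-\frac1{Tn}\sum_jw_iw_j|X_{ij}|.$$

It is nonnegative at the minimizer. Since the columns of $WXW$ lie in the range of $\Pi$, this gives $WXW/T\in\mathcal Y_\kappa$. The derivative vanishes when $w_i<1$. Summing over these $i$ and using $\operatorname{tr}\Pi=k$ gives the count. ∎

From now on, fix $\eta>0$ with $\eta\le u,v\le1-\eta$. The next lemma is a variant of greedy coloring (Grimmett and McDiarmid, 1975).

**Lemma 4.** Let $G$ be a graph on $[n]$ with independent edges of probability at most $(1-\eta)\rho$. Fix $s\ge1$ and suppose that $(6s/\eta)\,d/\log d\le N\le n$. Let $H$ be a symmetric $N\times N$ zero-one matrix with row sums $s$. With probability tending to 1, all but $o(n)$ nodes can be given labels $c(i)\in[N]$ so that each label is used at most $3n/N$ times and no edge $ij$ has $H_{c(i)c(j)}=1$.

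*Proof.* Process the nodes in order, revealing the edges from each node to earlier ones when it arrives. At any time, at least $N/2$ labels have been used fewer than $2n/N$ times. Before revealing the new edges, choose at least $N/(2s^2)$ of these labels with pairwise disjoint $H$-neighborhoods.

A chosen label is admissible if the new node has no edge to a node whose label is in its $H$-neighborhood. There are at most $3sn/N$ such nodes. Given the past, the chosen labels are admissible independently, each with probability at least

$$\big(1-(1-\eta)\rho\big)^{3sn/N}\ge e^{-3sd/(\eta N)}\ge d^{-1/2}.$$

Use an admissible label if there is one. The node stays unlabeled with probability at most $\exp(-Nd^{-1/2}/(2s^2))=o(1)$. Markov's inequality completes the proof. ∎

### 7.3 Proofs of Main Text Results

We first record some elementary facts. The loss $\ell$ is convex and 1-Lipschitz, and

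$$\eta|x|\le\ell(x)\le|x|+2.\tag{7}$$

Its second derivative is bounded below on compact sets. Hence, uniformly over latent positions and over $x_0$ in a bounded set,

$$\ell(x)-\ell(x_0)-\ell'(x_0)(x-x_0)\ge c\min\big(|x-x_0|^2,|x-x_0|\big).\tag{8}$$

For deterministic, uniformly bounded scores, Chebyshev's inequality gives $\hat L-L\to0$.

Finally, let $\deg_i$ be the total weight, positive and negative, at node $i$. It has mean at most $2d$ and variance at most $4d$, so $\mathbb E\sum_i(\deg_i-2d)_+\le2n\sqrt d$. Therefore

$$\text{any set of }o(n)\text{ nodes touches total weight }o(\rho n^2).\tag{9}$$

**Proof of Proposition 1.** Suppose that $q<q^*$ and $L_q=L_*$. By (8), a minimizing sequence in $\mathcal K_q$ converges to $\Lambda$ in $L^1$. So some $K\in\mathcal K_q$ is negative definite on a $(q+1)$-dimensional space of bounded mean-zero functions. That space contains a nonzero $g$ with $\int gr\,d\pi=0$. The form of $K$ at $g$ equals $|\int ga\,d\pi|^2\ge0$, a contradiction.

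Suppose that $q\ge q^*$. Average $\Lambda$ over a fine finite partition of $\Omega$, discarding null cells. The resulting matrix $B$ approximates $\Lambda$ and has at most $q$ negative eigenvalues on $\mathbf 1^\perp$. For small $\delta>0$ the same holds for $B+\delta I$, whose restriction to $\mathbf 1^\perp$ is nonsingular. Taking a Schur complement shows that $B+\delta I+\beta J$ has at most $q$ negative eigenvalues for large $\beta$. So $B+\delta I$ defines a kernel in $\mathcal K_q$ with $b=-\beta$. Refining the partition and letting $\delta\to0$ gives $L_q=L_*$. ∎

**Proof of Proposition 2, part 1.** Approximating $a$ and $r$ in $L^2$ shows that continuous functions suffice in the definition of $L_q$. Evaluating such functions at the $\omega_i$ gives an embedding of fixed dimension whose training loss tends to the corresponding $\mathcal L(K)$. Thus, whenever $D\to\infty$,

$$\mathrm{OPT}(D,q)\le L_q+o(1).\tag{10}$$

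For the lower bound put $k=D+q+1$. Choose $\kappa$ with $k\ll\kappa\ll d/\log d$, and then $T\to\infty$ with $T\sqrt{\kappa\log\kappa/d}\to0$. In particular $T\kappa\ll n$. All $o(1)$ terms below are uniform over embeddings.

Since $L_q\le2$, we need only consider embeddings with $\hat L(X)\le3$. By continuity we may assume that all maximal minors of $U=[\mathbf 1,A,R]$ are nonzero. Take $W$ from Lemma 3 and put $Y=WXW/T\in\mathcal Y_\kappa$.

Write $f(x)=x_++g(x)$, where $g(x)=\log(1+e^{-|x|})$ is nonnegative and has finite total variation. Then

$$f(\pm X_{ij})\ge T(\pm Y_{ij})_++g(X_{ij})\ge w_iw_jf(\pm X_{ij}).$$

Insert the first inequality into $\hat L$. Replace the weights by their means, using Proposition 5 for the first summand and Lemma 2 for the second. The total error is $o(1)$. Both bounds are uniform, so it does not matter that $W$ depends on the data. The second inequality now gives

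$$\hat L(X)\ge\frac1{n^2}\sum_{i,j}w_iw_j\,\ell_{ij}(X_{ij})-o(1).\tag{11}$$

We have included the terms $i=j$, because by (1) and (7) they sum to at most $n(T\kappa+2)=o(n^2)$. By (7) and (11), $\|WXW\|_1=O(n^2)$. Lemma 3 then shows that $w_i=1$ for all but $o(n)$ nodes.

Fix $\delta>0$. Partition $\Omega$ into finitely many cells with $\pi$-null boundaries so that $u$ and $v$ vary by a factor of at most $1+\delta$ on each product of cells. Drop the nodes in null cells from (11), which can only decrease the sum. The nodes in each remaining cell $\Omega_s$ have total weight $W_s=\sum_{\omega_i\in\Omega_s} w_i=(\pi(\Omega_s)+o(1))n$.

Let $\bar a_s$ and $\bar r_s$ be the $w$-weighted means of the rows of $A$ and $R$ in that cell. The mean of $X$ on block $(s,t)$, with weights $w_iw_j$, is

$$K_{st}=b+\bar a_s\cdot\bar a_t-\bar r_s\cdot\bar r_t.$$

This defines a kernel $K\in\mathcal K_q$. Let $\ell_{st}$ be the loss with $u$ and $v$ replaced by their infima on the block. Jensen's inequality gives

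$$\frac1{n^2}\sum_{i,j}w_iw_j\ell_{ij}(X_{ij})\ge\sum_{s,t}\frac{W_sW_t}{n^2}\ell_{st}(K_{st})\ge\frac{1-o(1)}{1+\delta}\,\mathcal L(K).\tag{12}$$

Since $\mathcal L(K)\ge L_q$ and $\delta$ is arbitrary, the lower bound follows. ∎

**Proof of Proposition 2, part 2.** Fix $\delta>0$. Choose a partition of $\Omega$ into $m$ cells and a symmetric $m\times m$ matrix $B$ that is within $\delta$ of $\Lambda$ on each block. Let $\sigma(i)$ be the cell of node $i$. The scores $B_{\sigma(i)\sigma(j)}$ have training loss at most $L_*+\delta+o(1)$.

In each design we apply Lemma 4 with $N$ the least even integer it allows. We then specify a positive semi-definite matrix indexed by $[m]\times[N]$ and realize it as a Gram matrix in $\mathbb R^{mN}$. A labeled node receives the vector indexed by $(\sigma(i),c(i))$. Unlabeled nodes receive the zero vector, and by (9) they contribute $o(1)$ to the loss. No repel coordinates are used.

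*Sampled negatives.* Let $G$ be the graph of negative examples, with $s=1$ and $H=I$. Take $b=0$ and the matrix

$$B\otimes J_N+N\|B\|\,I\succeq0.$$

Among labeled nodes, the scores differ from $B$ only on pairs with equal labels, where they are larger. Those pairs have no negative example, so the loss does not rise.

*Averaged negatives.* Let $G$ be the graph of positive examples, and let $H$ be the adjacency matrix of an $s$-regular expander. Then $\|J_N-(N/s)H\|\le3N/\sqrt s$. Choose $\beta$ so that $\Gamma=B+\beta J_m$ has nonnegative entries. Take $b=-\beta$ and the matrix

$$\Gamma\otimes\Big(J_N-\frac NsH\Big)+\lambda I\succeq0,\qquad\lambda=\frac{3N\|\Gamma\|}{\sqrt s}.$$

Among labeled nodes, the scores differ from $B$ in two ways. They are lowered on pairs whose labels are adjacent in $H$. Those pairs have no positive example, so this cannot raise the loss.

They are also raised by at most $\lambda$ on pairs with equal labels. There are at most $3n^2/(2N)$ such pairs, each with negative weight at most $\rho$. The loss therefore rises by at most $3\lambda/N=9\|\Gamma\|/\sqrt s$, which is below $\delta$ for a large fixed $s$.

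In both designs, $mN=O_\delta(d/\log d)$ dimensions give loss at most $L_*+2\delta+o(1)$. This proves the upper bound.

Now let $D\ll d$. Replace $f$ by $\min(f,3/\eta)$ in the training loss and apply Lemma 2. Since $\ell(\Lambda)\le2$, inequality (8) shows that the expected truncated loss at score $x$ is at least

$$\min(\ell(x),3)\ge\ell(\Lambda)+c\min(|x-\Lambda|^2,1).$$

Hence, uniformly over $(D,q)$ embeddings,

$$\hat L(X)\ge L_*+\frac c{n^2}\sum_{i\ne j}\min\big(|X_{ij}-\Lambda_{ij}|^2,1\big)-o(1).\tag{13}$$

This gives the matching lower bound. ∎

**Proof of Proposition 2, part 3.** Take $b=0$ and $R=0$. Only $o(n)$ nodes belong to more than $3d$ examples. Give them the zero vector, which costs $o(1)$ by (9).

Place the other nodes one at a time, keeping every set of at most $D$ of their vectors linearly independent. Each new vector must have prescribed strict signs against at most $D$ earlier ones. These conditions define a nonempty open set, so a generic choice in it works. Scaling up all vectors sends the remaining loss to zero. ∎

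**Proof of Proposition 3.** For part 1, the function $\mathcal L$ is strictly convex and coercive on symmetric matrices indexed by $\Omega$, and $\mathcal K_0$ is convex. So $\Lambda_0$ exists and is unique.

Perturb the embedding into general position, changing all scores by $o(1)$. Apply (11) and (12) with singleton cells and $\delta=0$. Since $\hat L(X)\to L_0$, we get $\mathcal L(K)\to L_0$, and hence $K\to\Lambda_0$. The gap in Jensen's inequality also tends to zero. By (8), this gap is at least

$$\frac c{n^2}\sum_{i,j}w_iw_j\min\big(|X_{ij}-K(\omega_i,\omega_j)|^2,1\big).$$

As $w_i=1$ for all but $o(n)$ nodes, $X\approx\Lambda_0$.

For part 2, we have $\hat L(X)\le L_*+o(1)$. This follows from Proposition 2 when $D\gg d/\log d$, and from (10) and Proposition 1 when $q\ge q^*$. Then (13) gives $X\approx\Lambda$. ∎

**Proof of Proposition 4.** Put $k=D+q+1$. Choose $\kappa$ with $k\ll\kappa\ll n$, and $T\to\infty$ with $T\kappa\ll n$. As before, assume general position and $L(X)\le3$, and apply Lemma 3.

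Inequality (11) holds with $L$ in place of $\hat L$, because $w_iw_j\le1$ and the diagonal contributes $o(1)$. No deviation bound is needed. The argument from (11) to (12) then gives $L(X)\ge L_q-o(1)$. ∎
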